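\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}

\title{Finitely many contexts cannot replace knowledge of the noise\\ in unlinked regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone relationship $Y=h(X)+\epsilon$ can be learned from separate samples of $X$ and $Y$ if the law of the noise is known. A contextual variable recorded in both samples looks like a substitute for this knowledge, since $K$ contexts give $K$ equations for two unknown functions. We prove that no finite $K$ suffices. For any piecewise analytic densities of $X$ on an interval, any noise level $\sigma$, and near every bounded monotone link, there are two links at distance of order $\sigma$ that generate exactly the same data in all contexts. Consequently the minimax risk with unknown noise is of order $\sigma+n^{-1/2}$, and plain quantile matching attains it. For Gaussian covariates, identification fails even among infinitely differentiable links. The construction also disproves a conjecture of Konstantopoulos and Yuan from auction theory.
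\end{abstract}

\section{Introduction}

Two variables whose relationship matters are often held by institutions that cannot join their records. In the example of Carpentier and Schl\"uter \cite{CS}, a statistical office knows incomes $X$, a lender knows housing expenditures $Y$, and the two files share only a coarse \emph{contextual variable} $Z$, such as a region. These authors observed that if
$$Y=h(X)+\epsilon$$
with $h$ monotone, then $h$ can still be learned. One removes the noise from the distribution of $Y$ by deconvolution, and pairs the resulting quantiles with those of $X$. The problem is now called \emph{unlinked} or \emph{uncoupled} regression. Rigollet and Weed \cite{RW} showed, for a fixed design, that all bounded monotone links can be learned at the rate $\log\log n/\log n$, which is optimal for Gaussian noise. Later work treats other noises \cite{BDD}, vanishing noise \cite{DM} and several dimensions \cite{SS}.

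These results need the law of $\epsilon$, which is hard to obtain when no pair $(X,Y)$ is ever observed. The known remedies require further data, such as linked or repeated observations \cite{BDD}, a sample of the noise \cite{DRT}, or a multivariate response \cite{GLL}. Without a context some such input is clearly necessary, since a constant link with all the variation put in the noise fits any data \cite{RW}.

With a context this objection disappears. If the law of $X$ varies over $K$ regions while $h$ and the noise do not, then the $K$ laws of $Y$ impose $K$ functional equations on only two unknown functions. The existing results on such systems come from auction theory, and they are encouraging. Suppose that $X$ has distribution function $x$ on $[0,1]$ in one context and $x^2$ in another. A theorem of Konstantopoulos and Yuan \cite{KY} then implies that, whatever the noise, the link is identified among bounded links with a right-analytic inverse. This class contains all step functions. Hern\'andez, Quint and Turansick \cite{HQT} prove a related result, also under analyticity. It is conjectured in \cite{KY} that analyticity can be dropped. Can the contextual variables, which are available anyway, replace knowledge of the noise?

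In this paper we show that they cannot. For every finite number of contexts and every regular design, there are distinct links whose data have \emph{exactly} the same law. They occur near every bounded link, and their distance is proportional to the noise level. This determines the minimax rate with unknown noise, and shows that no method improves on quantile matching by more than a constant factor. The proof is an infinite construction by rapid oscillations. It borrows the convex integration idea of Nash and Gromov \cite{Nash,Gromov}, and the smoothed Newton step of the Nash--Moser method \cite{Moser}. It also uses the fact, familiar from blind channel identification \cite{XLTK}, that a convolution factor common to all channels cannot be told apart from the unknown input.

Section~\ref{s:setting} gives the setting and Section~\ref{s:results} the results. Section~\ref{s:auction} treats the conjecture of \cite{KY}. All proofs are in the Appendix.

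\section{Setting}\label{s:setting}

\subsection{Presentation of the model}

The context $Z$ takes values in $\{1,\dots,K\}$. Given $Z=z$, the variable $X$ has density $f_z$ and distribution function $F_z$. We call $(f_1,\dots,f_K)$ the \emph{design}. The response is
$$Y=h(X)+\epsilon,$$
where the \emph{link} $h$ is non-decreasing, and $\epsilon$ is independent of $(X,Z)$ with an unknown law $\xi$ of mean zero. We write $\xi^\sigma$ for the law of $\sigma\epsilon$. The supremum norm is denoted $\|\cdot\|$, and the values of a link at finitely many points are disregarded.

Two pairs $(h_1,\xi_1)$ and $(h_2,\xi_2)$ are \emph{indistinguishable} if they give the same law of $Y$ given $Z=z$ for every $z$.

\begin{assumption}[Regular design]\label{ass:reg}
The densities $f_z$ vanish outside $[0,1]$. This interval splits into finitely many pieces, on each of which the $f_z$ are $C^\infty$ up to the endpoints. On each closed piece, a linear combination of the $f_z$ that vanishes to infinite order at a point vanishes identically.
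\end{assumption}

The assumption holds whenever the densities are real analytic on each closed piece. This covers histograms, splines and truncated Gaussian mixtures. The number of contexts is arbitrary, and their densities may be very different, even with disjoint supports.

\paragraph{Remark on the model.} In \cite{CS} the link and the noise may depend on $Z$. Requiring them to be common to all contexts only helps the statistician, so our negative results also hold in that model. The existence of densities does matter. A context in which $X$ is constant would supply a sample of the noise.

\subsection{Data}

For each $z$ we observe a sample $\mathbf X^z$ of size $n$ from $F_z$, and a sample $\mathbf Y^z$ of size $n$ from the law of $Y$ given $Z=z$. All observations are independent. With $\bar F=K^{-1}\sum_zF_z$, the loss of an estimator $\hat h$ is $\int|\hat h-h|\,d\bar F$.

\medskip\noindent
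\textbf{Objective: Determine how well $h$ can be estimated from these data when only the size of the noise is known.}

\section{Methods and results}\label{s:results}

\subsection{Main procedure and results}

The first theorem says that the ambiguity is present near every link and at every noise level.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:reg} hold. There are $c>0$ and two centred $C^\infty$ probability densities $\xi_1,\xi_2$ supported in $[-1,1]$, depending only on the design, with the following property. For every bounded link $h$ and every $\sigma>0$, there are strictly increasing links $h_1,h_2$ such that $(h_1,\xi_1^\sigma)$ and $(h_2,\xi_2^\sigma)$ are indistinguishable and
$$\|h_1-h\|\le\sigma,\qquad\|h_2-h\|\le\sigma,\qquad\int|h_1-h_2|\,dF_z\ge c\sigma\quad\text{for all }z.$$
\end{theorem}

The proof is in Subsection~\ref{pr:main}, and rests on the construction of Subsections~\ref{app:core} and~\ref{pr:core}.

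The theorem yields an optimal procedure. Let $\hat F$ and $\hat G$ be the empirical distribution functions of all the $X$'s and all the $Y$'s. \emph{Quantile matching} is the estimator
$$\hat h_{\rm QM}=\hat G^{-1}\circ\hat F,\qquad\hat G^{-1}(p)=\min\{y\ge-3:\hat G(y)\ge p\}.$$
(The responses below lie in $[-3,3]$.) It ignores both the contexts and the noise. Fix a link $h_0$ with $\|h_0\|\le1$ and a radius $\varrho\in(0,1]$, and define
$$\mathcal R_n(\sigma)=\inf_{\hat h}\ \sup_{h,\xi}\ \E\int|\hat h-h|\,d\bar F.$$
The supremum is over links with $\|h-h_0\|\le\varrho$ and centred laws $\xi$ on $[-\sigma,\sigma]$. The estimator may depend on the design, $h_0$, $\varrho$ and $\sigma$. The choice $h_0=0$, $\varrho=1$ gives the class of links in \cite{RW}.

\begin{theorem}\label{th:minimax}
Let Assumption~\ref{ass:reg} hold. For all $n\ge1$ and $0\le\sigma\le\varrho$,
$$c_1\sigma+c_2n^{-1/2}\le\mathcal R_n(\sigma)\le\sigma+Cn^{-1/2},$$
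and $\hat h_{\rm QM}$ achieves the upper bound. Here $C$ is universal, $c_1>0$ depends only on the design, and $c_2>0$ depends on the design, $h_0$ and $\varrho$.
\end{theorem}

The proof is in Subsection~\ref{pr:minimax}. In particular, no estimator is uniformly consistent on any neighbourhood of any bounded link. The lower bound $c_1\sigma$ holds even if the noise law is known to be one of two given laws.

\paragraph{Remark on the noise assumption.} Adding the same independent variable to both noises preserves indistinguishability. So for any centred law $\xi_0$, knowing that the noise is $\xi_0$ up to an independent perturbation bounded by $\sigma$ still leaves a risk of at least $c_1\sigma$. The experiments of \cite{CS} found that deconvolving with a rough guess of the noise beats quantile matching. By Theorem~\ref{th:minimax}, the worst-case gain is at most a constant factor when only the noise level is known. That factor depends on the design, and our bound on it is very large.

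\paragraph{Remark on the construction.} Let $\mathbf F_i$ be the vector of the $K$ distribution functions of $h_i(X)$. If $\mathbf F_1=P*\nu_1$ and $\mathbf F_2=P*\nu_2$ for a vector function $P$ and scalar measures $\nu_1,\nu_2$, then $\mathbf F_1*\nu_2=\mathbf F_2*\nu_1$. We solve these two equations with increasing accuracy. At each stage we add a small, fast oscillation to each link. Its first few harmonics control the local average of all $K$ coordinates of $\mathbf F_i$, and this cancels the current error. It is here that counting equations and unknowns fails. The oscillation also creates a high-frequency term in $\mathbf F_i$. We store a tiny copy of that term in $P$, and add to $\nu_i$ a filter that amplifies it. The other measure leaves the copy tiny.

\subsection{Special case of Gaussian covariates: smooth links}

The links of Theorem~\ref{th:main} have infinite slope at finitely many points. For Gaussian covariates, the ambiguity persists under any smoothness assumption of finite order.

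\begin{theorem}\label{th:gauss}
Let $f_1,\dots,f_K$ be Gaussian densities with arbitrary means and variances, and let $h_0(x)=1/(1+e^{-x})$. For every $q\in\mathbb N$ and $\kappa>0$ there are indistinguishable pairs $(h_1,\xi_1)$ and $(h_2,\xi_2)$ with $h_1\ne h_2$. The $h_i$ are $C^\infty$ and strictly increasing, with $\|h_i-h_0\|_{C^q}\le\kappa$. The $\xi_i$ are centred $C^\infty$ densities supported in $[-\kappa,\kappa]$.
\end{theorem}

The proof is in Subsection~\ref{pr:gauss}.

\section{Application to auctions}\label{s:auction}

In an auction with $N$ bidders, the values are $V+U_1,\dots,V+U_N$. The $U_j$ are i.i.d.\ with distribution function $G$ on $[0,\infty)$, and the common component $V$ is independent of them, with unknown law. Let $U_{j:N}$ be the $j$th order statistic. The ratio of the Laplace transforms of $V+U_{N:N}$ and $V+U_{N-1:N}$ does not depend on $V$.

Konstantopoulos and Yuan \cite{KY} proved that this ratio determines $G$ among right-analytic distribution functions that are positive on $(0,\infty)$. In their Section~4 they conjectured that it does so among all distribution functions (necessarily up to translation). They made a second conjecture for general c\`adl\`ag functions. Hu, Yuan and Zhao \cite{HYZ} refuted that one, with pairs that involve non-monotone functions. The next result refutes the conjecture for distribution functions.

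\begin{corollary}\label{cor:auction}
For every $K$ there are two distinct $C^\infty$ distribution functions $G_1,G_2$, both with support $[0,1]$, and two bounded positive variables $V_1,V_2$, such that
$$V_1+U^{(1)}_{j:N}\overset{d}{=}V_2+U^{(2)}_{j:N}\qquad\text{for all }1\le j\le N\le K,$$
where the sample $U^{(i)}$ is drawn from $G_i$ independently of $V_i$. Moreover, for all $1\le a,b\le K$, the ratio of the Laplace transforms of $G_i^a$ and $G_i^b$ is the same for $i=1$ and $i=2$.
\end{corollary}

The proof is in Subsection~\ref{pr:auction}. By contrast, the \emph{joint} law of two order statistics identifies $G$ \cite{CLX}. Thus two linked bids suffice, while all the unlinked bids, from auctions of all sizes up to $K$, do not.

\section*{Conclusion}

Over the class of monotone links, a finite contextual variable with a regular design is no substitute for the noise law. The unavoidable error is of the order of the noise, and quantile matching achieves it. This is a worst-case statement, compatible with identification in smaller classes such as that of \cite{KY}. We have not determined how fast $c_1$ can decrease with $K$, nor what happens for designs with no smoothness.

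\appendix

\section{Proofs and technical results}

\subsection{Existence of indistinguishable reparametrisations}\label{app:core}

We write $\delta_b$ for the Dirac mass at $b$, $\langle\cdot\rangle$ for the average over $\theta\in[0,2\pi]$, and $\omega(y)=\min(y,1-y)$. Let $\phi$ be the probability density proportional to $\exp(-\log^2(1-y^2))$ on $(-1,1)$ and zero elsewhere. It is even and $C^\infty$. Put $\phi_M(y)=M\phi(My)$.

Let $\mathcal G$ be a family of $C^\infty$ curves $\Gamma:\R\to\R^d$, where $d\ge1$ may depend on $\Gamma$, each constant on $(-\infty,0]$ and on $[1,\infty)$. We call $\mathcal G$ \emph{admissible} if $\sup_{\Gamma\in\mathcal G}\|\Gamma^{(j)}\|<\infty$ for every $j\ge0$, and if there are $m$ and $C$ such that
\begin{equation}\label{eq:nondeg}
\max_{1\le j\le m}|\lambda\cdot\Gamma^{(j)}(y)|\ge|\lambda|\,e^{-C\log^2\omega(y)}\qquad(\Gamma\in\mathcal G,\ \lambda\in\R^d,\ 0<y<1).
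\end{equation}
Then $d\le m$, and there is $c>0$ with
\begin{equation}\label{eq:gram}
\int_{0.4}^{0.6}(\lambda\cdot\Gamma')^2\ge c|\lambda|^2\qquad(\Gamma\in\mathcal G,\ \lambda\in\R^d).
\end{equation}
Indeed, otherwise the Arzel\`a--Ascoli theorem gives unit vectors $\lambda_n$ and curves $\Gamma_n$ with $\lambda_n\cdot\Gamma_n'\to0$ in $C^m[0.4,0.6]$, contradicting \eqref{eq:nondeg} at $y=1/2$.

All our results come from the following statement.

\begin{theorem}\label{th:core}
Let $\mathcal G$ be admissible, $q\in\mathbb N$ and $\kappa>0$. There are $\gamma>0$ and centred $C^\infty$ probability densities $\xi_1,\xi_2$ supported in $[-\kappa,\kappa]$ with the following property. For every $\Gamma\in\mathcal G$ there are increasing $C^\infty$ diffeomorphisms $u_1,u_2$ of $\R$, equal to the identity outside $(0,1)$, such that $\|u_i-\id\|_{C^q}\le\kappa$ and
\begin{gather}
(\Gamma\circ u_1)*\xi_1=(\Gamma\circ u_2)*\xi_2,\label{eq:equal}\\
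\int|\lambda\cdot(\Gamma\circ u_1-\Gamma\circ u_2)|\ge\gamma|\lambda|\qquad(\lambda\in\R^d).\label{eq:sep}
\end{gather}
\end{theorem}

The proof uses two lemmas.

\begin{lemma}[High-pass filters]\label{lem:filter}
Let $M>0$, $J\ge2$ and $\beta=(\delta_0-\phi_M)^{*J}$. This signed measure is even, has mass zero and total variation at most $2^J$, and is supported in $[-J/M,J/M]$. For smooth $f$ with bounded derivatives:
\begin{enumerate}
\item[(i)] $\|\beta*f\|\le M^{-J}\|f^{(J)}\|$.
\item[(ii)] $\|(f-\beta*f)^{(j)}\|\le2^J\|\phi^{(j)}\|_{L^1}M^j\|f\|$ for all $j\ge0$.
\item[(iii)] Let $W(y,\theta)$ be smooth and $2\pi$-periodic in $\theta$, with $\langle W(y,\cdot)\rangle=0$ and $\|\partial_y^jW\|\le SM^j$ for $j\le J$. Then for $L>0$, the function $w(y)=W(y,Ly)$ satisfies $\|w-\beta*w\|\le C_JS(M/L)^J$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), iterate $\|f-\phi_M*f\|\le\|f'\|/M$. Next,
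$$\delta_0-\beta=\phi_M*\sum_{l=0}^{J-1}(\delta_0-\phi_M)^{*l},$$
and the sum has total variation at most $2^J$. This gives (ii), and reduces (iii) to bounding $\phi_M*w$. Expand $w(y)=\sum_{n\ne0}W_n(y)e^{\mathrm inLy}$, where $\|W_n^{(j)}\|\le SM^j$. Integrating by parts $J$ times gives
$$\Big|\int\phi_M(x-y)W_n(y)e^{\mathrm inLy}\,dy\Big|\le C_JS\Big(\frac M{|n|L}\Big)^J,$$
which is summable in $n$.
\end{proof}

\begin{lemma}[An exact factorisation]\label{lem:factor}
Let $\Gamma$ belong to an admissible family. Let $H:\R^2\to\R^d$ be smooth and bounded with all derivatives bounded. Suppose that $H(y,\cdot)=\Gamma$ for $y\notin(0,1)$, and that $|\partial_2H(y,y)-\Gamma'(y)|\le\eta$ for all $y$. If $\eta>0$ is small enough, there are smooth $u_*:\R\to\R$ and $P_*:\R\to\R^d$ with
$$H(y,u_*(y))=(P_**\nu_*)(y),\qquad\nu_*=\tfrac12(\delta_{-\eta}+\delta_\eta).$$
Here $u_*=\id$ outside $[1/4,3/4]$ and $P_*'$ is supported in $[\eta,1-\eta]$. For all $j\ge0$, $\|(u_*-\id)^{(j)}\|\le C_j\eta^{1/2}$ and $\|P_*^{(j)}\|\le C_j/\eta$. The constants and the threshold for $\eta$ depend only on the family and on the bounds for $H$ and its derivatives.
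\end{lemma}

\begin{proof}
Fix a smooth $\psi\ge0$, supported in $[1/4,3/4]$ and equal to $1$ on $[0.4,0.6]$. For $y\in\R$, $a\in\R^d$ and $j\in\mathbb Z$, put $y_j=y+2j\eta$ and
$$\Lambda_j(y,a)=H\big(y_j,\ y_j+(-1)^j\psi(y_j)\Gamma'(y_j)\cdot a\big),\qquad\Psi(y,a)=\eta\sum_{j\in\mathbb Z}(-1)^j(\Lambda_j-\Lambda_{j+1}).$$
The sum has $O(1/\eta)$ non-zero terms, so all derivatives of $\Psi$ on $\{|a|\le1\}$ are bounded uniformly in $\eta$. Since $y\mapsto H(y,y)$ has bounded variation, $|\Psi(y,0)|\le C\eta$. Moreover
$$\partial_a\Psi(y,0)=2\eta\sum_j\psi(y_j)\,\partial_2H(y_j,y_j)\,\Gamma'(y_j)^\top=\int\psi\,\Gamma'\Gamma'^\top+O(\eta),$$
which has a bounded inverse by \eqref{eq:gram}. Hence $a\mapsto a-\partial_a\Psi(y,0)^{-1}\Psi(y,a)$ is a contraction of a ball about $0$ of fixed small radius. So $\Psi(y,\cdot)$ has a unique zero $a(y)$ in this ball, and $\|a\|\le C\eta$. Implicit differentiation gives $\|a^{(j)}\|\le C_j$. The Landau--Kolmogorov inequality $\|a^{(j)}\|^2\le C_j\|a\|\,\|a^{(2j)}\|$ improves this to $C_j\eta^{1/2}$.

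Since $\Psi(y+2\eta,-a)=-\Psi(y,a)$, uniqueness gives $a(y+2\eta)=-a(y)$. Put $u_*=\id+\psi\,\Gamma'\cdot a$ and $\Lambda(y)=H(y,u_*(y))$. Then $\Lambda(y_j)=\Lambda_j(y,a(y))$. Differentiating $\Psi(y,a(y))=0$ therefore yields
\begin{equation}\label{eq:alt}
\sum_{j\in\mathbb Z}(-1)^j\Lambda'(y+2j\eta)=0\qquad(y\in\R).
\end{equation}
Define $P_*$ by $P_*(0)=\Lambda(0)$ and $P_*'(y)=2\sum_{j\ge0}(-1)^j\Lambda'(y-\eta-2j\eta)$. As $\Lambda'$ is supported in $[0,1]$, the function $P_*'$ vanishes for $y\le\eta$, and by \eqref{eq:alt} also for $y\ge1-\eta$. The sums telescope to $P_*'*\nu_*=\Lambda'$, so $P_**\nu_*=\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:core}}\label{pr:core}

We choose, in this order, a small $\eta\le1/16$, a sequence $(\alpha_k)$, and a large starting index $k_0$. The constants $c,C,C_j$ depend only on $\mathcal G$, $\eta$ and $j$. They do not depend on $\Gamma$, $k$, $k_0$ or $(\alpha_k)$. All inequalities are meant for $k\ge k_0$ with $k_0$ large enough. We write
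$$f\prec(S,R)\quad\text{if}\quad\|f^{(j)}\|\le C_jSR^j\ \text{ for all }j\ge0.$$

\paragraph{Step 1: parameters.}
Let $D=6m+3$. Let $\alpha_k\ge1$ be non-decreasing and unbounded, with $\alpha_{k+1}\le1.02\,\alpha_k$. Put
\begin{gather*}
N_k=\exp(1.2^k),\qquad s_k=N_k^{-\alpha_k},\qquad J_k=\lceil700D\alpha_k\rceil,\qquad x_k=4^{-k},\qquad I_k=[x_k,1-x_k],\\
(M_{k,1},L_{k,1},M_{k,2},L_{k,2})=(N_k^{1.05},N_k^{1.1},N_k^{1.15},N_k^{1.2}),\qquad B_{k,1}=s_k^{-24D},\qquad B_{k,2}=s_k^{-26D}.
\end{gather*}
At level $k$, the map $u_i$ will receive an oscillation of amplitude $s_k$ and frequency $L_{k,i}$. The matching filter has cutoff $M_{k,i}$ and gain $B_{k,i}$. We have $L_{k,2}=N_{k+1}$ and, since $1.2^2\cdot1.02^2<3/2$,
\begin{equation}\label{eq:par}
s_{k-1}\ge s_k^{5/6},\qquad s_{k-2}\le s_k^{2/3},\qquad N_k^{-0.04J_k}\le s_k^{28D}.
\end{equation}

Some constants below are used with a growing index $j\le2J_k$. Let $C^*(J)$ be a non-decreasing bound for $2^J$ and for the products $2^JC_j$, $j\le2J$, over the finitely many sequences $(C_j)$ in this proof. We let $\alpha_k$ grow so slowly that
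\begin{equation}\label{eq:slow}
C^*(J_k)\le k\qquad\text{for all large }k.
\end{equation}
For instance, start from $\alpha_1=1$, and multiply $\alpha_k$ by $1.02$ exactly at those $k$ with $C^*(\lceil714D\alpha_k\rceil)\le k$.

For even $k$, choose smooth $\chi_k,\rho_k:\R\to[0,1]$ as follows. The function $\chi_k$ is supported in $[3x_k/4,3/4]$, equals $1$ on $[7x_k/8,2/3]$, and satisfies $\chi_k\prec(1,4^k)$ with universal constants. The function $\rho_k$ does not depend on the even index $k$, equals $1$ on $(-\infty,1/2]$, and vanishes on $[0.6,\infty)$. For odd $k$, use the same definitions reflected by $y\mapsto1-y$. Thus the levels work alternately on the left and on the right, and
\begin{equation}\label{eq:rho}
(1-\rho_k)(1-\rho_{k-1})=0.
\end{equation}

\paragraph{Step 2: the measures and the averaged curves.}
Let $\beta_{k,i}=(\delta_0-\phi_{M_{k,i}})^{*J_k}$, which is supported in $[-x_k/8,x_k/8]$. Let $b_k=(-1)^k(\eta-x_k/2)$, and define
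$$\nu_{k,i}=\nu_*+\sum_{k_0\le l<k}B_{l,i}\,\delta_{-b_l}*\beta_{l,i}\qquad(i=1,2).$$
These signed measures do not depend on $\Gamma$. The $l$th term is supported in $\{|y|\le\eta-x_{l+1}\}$. By \eqref{eq:par} and \eqref{eq:slow},
\begin{equation}\label{eq:tv}
\|\nu_{k,i}\|_{\rm TV}\le1+k^2s_{k-1}^{-26D}\le s_k^{-22D}.
\end{equation}

With $\theta_l$ independent and uniform on $[0,2\pi]$, let
$$H_k(y,v)=\E\,\Gamma\Big(v+\sum_{l\ge k}s_l\chi_l(y)\cos\theta_l\Big).$$
This is the curve averaged over the oscillations still to come. Since $s_l\le1/N_l$, all derivatives of $H_k$ are bounded by constants depending only on $\mathcal G$ and the order. Also $\partial_2^jH_k(y,v)=\Gamma^{(j)}(v)+O(s_k)$ for each $j$, and
\begin{equation}\label{eq:tower}
H_k(y,v)=\big\langle H_{k+1}(y,v+s_k\chi_k(y)\cos\theta)\big\rangle.
\end{equation}

We construct smooth $P_k:\R\to\R^d$ and $u_{k,i}:\R\to\R$, with \emph{residuals}
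$$r_{k,i}(y)=(P_k*\nu_{k,i})(y)-H_k(y,u_{k,i}(y)),$$
such that:
\begin{enumerate}
\item[(a)] $P_k'$ is supported in $[\eta,1-\eta]$, and $P_k\prec(1,N_k)$;
\item[(b)] $u_{k,i}=\id$ outside $(0,1)$, $\ \frac12\le u_{k,i}'\le2$, and $u_{k,i}-\id\prec(1,N_k)$;
\item[(c)] $r_{k,i}$ vanishes outside $I_k$, and $\|r_{k,i}\|\le2s_k^{4m+2}$.
\end{enumerate}
To start, apply Lemma~\ref{lem:factor} to $H_{k_0}$, and take $P_{k_0}=P_*$ and $u_{k_0,1}=u_{k_0,2}=u_*$. Then $r_{k_0,i}=0$.

Now assume (a)--(c) at level $k$. In Steps 3--5 we drop the index $k$ from the parameters, filters and cutoffs. Supports are described for even $k$, the odd case being its mirror image.

\paragraph{Step 3: the correction.}
Fix $i$, and write $u=u_{k,i}$ and $r=r_{k,i}$. Let $A(y)$ be the $d\times m$ matrix with columns
$$A_l(y)=s^{-l}\big\langle\partial_2H_{k+1}(y,u(y)+s\cos\theta)\cos l\theta\big\rangle,\qquad0\le l<m.$$
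The function $\cos l\theta$ is orthogonal to polynomials of degree less than $l$ in $\cos\theta$. So for $l\ge1$, Taylor's formula gives
$$A_l(y)=\int_0^1\frac{(1-v)^{l-1}}{(l-1)!}\big\langle\partial_2^{l+1}H_{k+1}(y,u(y)+vs\cos\theta)\cos^l\theta\,\cos l\theta\big\rangle\,dv.$$
Hence $A\prec(1,N)$. Since $\langle\cos^l\theta\cos l\theta\rangle=2^{-l}$, we also get
$$A_l(y)=\frac{\Gamma^{(l+1)}(u(y))}{2^l\,l!}+O(s),\qquad0\le l<m.$$
On $I_k$ we have $\omega(u(y))\ge x_k/2$ by (b). So \eqref{eq:nondeg} gives
$$|A(y)^\top\lambda|\ge(ce^{-Ck^2}-Cs)|\lambda|\ge N^{-0.005}|\lambda|\qquad(y\in I_k).$$
Thus $(AA^\top)^{-1}$ has norm at most $N^{0.01}$ on $I_k$, and its $j$th derivative has norm at most $C_jN^{0.01+1.01j}$ there. Define
$$\tau=A^\top(AA^\top)^{-1}\rho r\ \text{ on }I_k,\qquad\tau=0\ \text{ elsewhere}.$$
This function is smooth, because $r$ is smooth and vanishes outside $I_k$. It satisfies $A\tau=\rho r$. By (a), (b) and \eqref{eq:tv} we have $r\prec(s^{-22D},N)$. Together with (c), this gives
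\begin{equation}\label{eq:tau}
\|\tau\|\le CN^{0.01}s^{4m+2},\qquad\tau\prec(s^{-22D}N^{0.01},N^{1.01}).
\end{equation}

We smooth $\tau$ by setting $\tilde\tau=\tau-\beta_1*\tau$, and put $t_l=s^{-l}\tilde\tau_l$ for $0\le l<m$. The $t_l$ are supported in $[7x_k/8,2/3]$, where $\chi=1$. Lemma~\ref{lem:filter}(i), \eqref{eq:par} and \eqref{eq:tau} give
\begin{equation}\label{eq:moll}
\|\tau-\tilde\tau\|\le C_Js^{-22D}N^{0.01-0.04J}\le C_JN^{0.01}s^{2D}.
\end{equation}
Lemma~\ref{lem:filter}(ii), the first bound in \eqref{eq:tau}, and $2^JN^{0.01}s\le1$ give
\begin{equation}\label{eq:t}
t_l\prec(s^{3m+2},M_1).
\end{equation}

\paragraph{Step 4: the next level.}
With the $t_l$ belonging to the index $i$, define
\begin{gather*}
\Omega_i(y,\theta)=s\chi(y)\cos\theta+\sum_{l<m}t_l(y)\cos l\theta,\qquad W_i(y,\theta)=H_{k+1}\big(y,u_{k,i}(y)+\Omega_i(y,\theta)\big),\\
\bar W_i(y)=\langle W_i(y,\cdot)\rangle,\qquad w_i(y)=W_i(y,L_iy)-\bar W_i(y),
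\end{gather*}
and set
$$u_{k+1,i}(y)=u_{k,i}(y)+\Omega_i(y,L_iy),\qquad P_{k+1}=P_k+\delta_b*\big(B_1^{-1}w_1+B_2^{-1}w_2\big).$$
By (b) and \eqref{eq:t}, $\|\partial_y^j\partial_\theta^{j'}W_i\|\le C_{j+j'}M_1^j$. So $w_i\prec(1,L_i)$, and
\begin{equation}\label{eq:incr}
u_{k+1,i}-u_{k,i}\prec(s_k,N_{k+1}),\qquad P_{k+1}-P_k\prec(s_k,N_{k+1}).
\end{equation}
Both $\Omega_i(\cdot,\theta)$ and $w_i$ are supported in $[3x_k/4,3/4]$. Hence $\delta_b*w_i$ is supported in $[\eta+x_k/4,\,3/4+\eta]\subset[\eta,1-\eta]$. Since $\alpha_k\to\infty$, for every fixed $j$,
\begin{equation}\label{eq:sum}
\sum_{k\ge k_0}s_kN_{k+1}^j=\sum_{k\ge k_0}N_k^{1.2j-\alpha_k}\longrightarrow0\qquad(k_0\to\infty).
\end{equation}
Summing \eqref{eq:incr} over the levels up to $k$ now proves (a) and (b) at level $k+1$.

The constants do not grow along the induction. Those in \eqref{eq:t} come only from the supremum bound on $\tau$, which involves no bound on higher derivatives of $u_{k,i}$ or $P_k$. They fix the constants for the increments of $u_{k,i}$, and hence those in (b). These fix the constants for $W_i$ and $w_i$, and hence those in (a).

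\paragraph{Step 5: the new residual.}
We claim that
\begin{equation}\label{eq:rec}
r_{k+1,i}=(1-\rho_k)r_{k,i}+e_{k,i},\qquad\|e_{k,i}\|\le s_k^D,\qquad e_{k,i}=0\text{ outside }I_{k+1}.
\end{equation}
By construction $H_{k+1}(y,u_{k+1,i}(y))=\bar W_i(y)+w_i(y)$. So the identity in \eqref{eq:rec} holds with $e_{k,i}=E_1-E_2$, where
$$E_1=P_{k+1}*\nu_{k+1,i}-P_k*\nu_{k,i}-w_i,\qquad E_2=\bar W_i-H_k(\cdot,u_{k,i})-\rho\,r_{k,i}.$$

Consider $E_2$. Expand $W_i$ to first order in $(t_l)$ and use \eqref{eq:tower}. Since $\chi=1$ on the support of the $t_l$,
$$\bar W_i=H_k(\cdot,u_{k,i})+\sum_lt_ls^lA_l+O\Big(\sum_lt_l^2\Big).$$
The linear term equals $A\tilde\tau=\rho\,r_{k,i}+A(\tilde\tau-\tau)$. So $E_2$ is supported in $[7x_k/8,2/3]$. By \eqref{eq:moll} and \eqref{eq:t}, and since $2(3m+2)=D+1$,
$$\|E_2\|\le C_JN^{0.01}s^{2D}+Cs^{D+1}.$$

Consider $E_1$. With $i'=3-i$, expanding the convolution gives
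$$E_1=(\beta_i*w_i-w_i)+\frac{B_i}{B_{i'}}\,\beta_i*w_{i'}+B_i\,\delta_{-b}*\beta_i*P_k+\sum_{l=1}^2B_l^{-1}\delta_b*w_l*\nu_{k,i}.$$
We bound the four terms in turn.
\begin{itemize}
\item The first is at most $C_J(M_i/L_i)^J=C_JN^{-0.05J}$ by Lemma~\ref{lem:filter}(iii). It is supported in $[5x_k/8,7/8]$.
\item The second is at most $C2^Js^{2D}$ if $i=1$. If $i=2$, Lemma~\ref{lem:filter}(i) bounds it by $C_Js^{-2D}(L_1/M_2)^J=C_Js^{-2D}N^{-0.05J}$. It is supported in $[5x_k/8,7/8]$.
\item The third is at most $C_Js^{-26D}N^{-0.05J}$, by (a) and Lemma~\ref{lem:filter}(i). Since $\beta_i$ has mass zero and $P_k$ is constant on each side of $[\eta,1-\eta]$, it is supported in $[3x_k/8,1-\eta]$.
\item The fourth is at most $Cs^{24D}s^{-22D}$ by \eqref{eq:tv}. Since $\nu_{k,i}$ is supported in $[-\eta,\eta]$, it is supported in $[x_k/4,3/4+2\eta]$.
\end{itemize}
All these supports lie in $I_{k+1}$. By \eqref{eq:par} and \eqref{eq:slow},
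$$\|e_{k,i}\|\le CkN^{0.01}s^{2D}+Cs^{D+1}\le s^D,$$
which proves \eqref{eq:rec}.

Apply \eqref{eq:rec} at levels $k$ and $k-1$ and use \eqref{eq:rho}. This gives $r_{k+1,i}=e_{k,i}+(1-\rho_k)e_{k-1,i}$, with the convention $e_{k_0-1,i}=0$. By \eqref{eq:par},
$$\|r_{k+1,i}\|\le2s_{k-1}^D\le2s_{k+1}^{2D/3}=2s_{k+1}^{4m+2}.$$
This is (c) at level $k+1$, and the induction is complete.

\paragraph{Step 6: the limit.}
By \eqref{eq:incr} and \eqref{eq:sum}, $u_{k,i}$ converges with all its derivatives to a map $u_i$. By (b), $u_i$ is an increasing diffeomorphism equal to the identity outside $(0,1)$. For $\eta$ small and $k_0$ large, $\|u_i-\id\|_{C^q}\le\kappa$. By (c),
\begin{equation}\label{eq:lim}
P_k*\nu_{k,i}\longrightarrow\Gamma\circ u_i\quad\text{uniformly}.
\end{equation}

The measures $\nu_{k,i}$ have unbounded total variation, but they converge after smoothing. Put $\varphi=\phi_{1/(2\eta)}$, $\zeta_*=\varphi*\nu_*$ and $\zeta_{k,i}=\varphi*\nu_{k,i}$. Then $\zeta_*$ is an even probability density supported in $[-3\eta,3\eta]$. By the formula for $\phi$,
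$$\zeta_*(y)\ge e^{-Ck^2}\qquad\text{for }|y|\le3\eta-x_{k+1}.$$
The increment $\zeta_{k+1,i}-\zeta_{k,i}=B_{k,i}\,\delta_{-b_k}*\beta_{k,i}*\varphi$ is supported in this same set. Its integral and first moment vanish, because $\beta_{k,i}$ is even with mass zero. For $j\le J_k$, Lemma~\ref{lem:filter}(i), \eqref{eq:par} and \eqref{eq:slow} bound its $j$th derivative by
$$B_{k,i}M_{k,i}^{-J_k}\|\varphi^{(J_k+j)}\|\le ks_k^{2D}\le s_k.$$
So $\zeta_{k,i}$ converges with all its derivatives to a function $\zeta_i$, and
$$|\zeta_i-\zeta_*|\le\zeta_*\sum_{k\ge k_0}s_ke^{Ck^2}\le\tfrac12\zeta_*.$$
Hence $\zeta_i$ is a centred $C^\infty$ probability density supported in $[-3\eta,3\eta]\subset[-\kappa,\kappa]$. It does not depend on $\Gamma$.

Convolution is commutative, so for every $k$,
$$(P_k*\nu_{k,1})*\zeta_{k,2}=(P_k*\nu_{k,2})*\zeta_{k,1}.$$
Letting $k\to\infty$ and using \eqref{eq:lim} proves \eqref{eq:equal}, with $\xi_1=\zeta_2$ and $\xi_2=\zeta_1$.

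\paragraph{Step 7: separation.}
Let $s,\chi,L_1,L_2$ refer to level $k_0$. The $o(\cdot)$ terms below are as $k_0\to\infty$, uniformly in $\Gamma$, $y$ and unit vectors $\lambda$. The correction at level $k_0$ is zero, and the later levels contribute $O(s_{k_0+1})$. So $u_i(y)=u_*(y)+s\chi(y)\cos L_iy+o(s)$. With $g=\chi\,\lambda\cdot\Gamma'(u_*)$, this gives
$$\lambda\cdot\big(\Gamma(u_1(y))-\Gamma(u_2(y))\big)=s\,g(y)(\cos L_1y-\cos L_2y)+o(s).$$
Multiply by the bounded function $g(y)\cos L_1y$ and integrate over $[0,1]$. The frequencies $2L_1$ and $L_2\pm L_1$ are at least $L_1$, while $\|(g^2)'\|\le C4^{k_0}=o(L_1)$. After an integration by parts, the result is therefore $\frac s2\int g^2+o(s)$. Now $\chi=1$ on $[1/3,2/3]$, and $u_*([1/3,2/3])\supset[0.4,0.6]$ for small $\eta$. So $\int g^2\ge c$ by \eqref{eq:gram}. This proves \eqref{eq:sep} with $\gamma$ a positive multiple of $s_{k_0}$. \qed

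\subsection{Proof of Theorem~\ref{th:main}}\label{pr:main}

We cut $[0,1]$ into cells and apply Theorem~\ref{th:core} in each cell, with the same two noises. Let $Q(y)=\int_{-\infty}^{2y-1}\phi$. This is a $C^\infty$ distribution function with support $[0,1]$, and $Q'(y)\ge e^{-C\log^2\omega(y)}$ on $(0,1)$.

\begin{lemma}[All cells form one admissible family]\label{lem:cells}
Under Assumption~\ref{ass:reg} there is an admissible family $\mathcal G$ with the following property. Let $[x,x+\ell]$, $\ell>0$, lie in a piece on which not all $f_z$ vanish identically. Then there are $\Gamma\in\mathcal G$ and vectors $\lambda_z$ with
$$F_z(x+\ell Q(y))-F_z(x)=\lambda_z\cdot\Gamma(y)\qquad\text{for all }y\in\R\text{ and all }z.$$
\end{lemma}

\begin{proof}
There are finitely many pieces, so we may consider one. Let $\mathcal V$ be the span of the $f_z$ on it. The unit sphere of $\mathcal V$ and the closed piece are compact. So Assumption~\ref{ass:reg} gives $m$ and $c>0$ such that $\max_{l<m}|f^{(l)}|\ge c\|f\|$ at every point, for all $f\in\mathcal V$.

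Let $g(t)=f(x+\ell t)$ for $t\in[0,1]$. Then $\max_{l<m}|g^{(l)}(t)|\ge c\ell^{m-1}\|f\|$ and $\|g^{(j)}\|\le C_j\ell^j\|f\|$. Hence, for $j\ge m$,
\begin{equation}\label{eq:jet}
\|g^{(j)}\|\le C_j\max_{l<m}|g^{(l)}(t)|\qquad\text{for all }t\in[0,1],
\end{equation}
with constants independent of $x$ and $\ell$. Taylor's formula at $t$ extends \eqref{eq:jet} to $j<m$.

Choose a basis $g_1,\dots,g_d$ of the space of these functions $g$, orthonormal for the inner product $\sum_{l<m}g^{(l)}(0)\tilde g^{(l)}(0)$. Put $\Theta(t)=\int_0^t(g_1,\dots,g_d)$. By \eqref{eq:jet},
$$\|\Theta^{(j)}\|\le C_j\quad(j\ge0),\qquad\max_{1\le j\le m}|\lambda\cdot\Theta^{(j)}(t)|\ge c|\lambda|\quad(0\le t\le1).$$
Let $\Gamma=\Theta\circ Q$. By the chain rule, the first $m$ derivatives of $\lambda\cdot\Gamma$ at $y$ are obtained from those of $\lambda\cdot\Theta$ at $Q(y)$ by a triangular matrix. It has bounded entries and diagonal $(Q'(y)^j)_{1\le j\le m}$, so its inverse has norm at most $CQ'(y)^{-m(m+1)/2}$. This gives \eqref{eq:nondeg}, uniformly in $x$ and $\ell$. Finally, let $\lambda_z$ be the coordinate vector of $t\mapsto\ell f_z(x+\ell t)$.
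\end{proof}

We will use the identity
\begin{equation}\label{eq:layer}
\int|h_1-h_2|\,d\mu=\int_\R\big|\mu(h_1\le y)-\mu(h_2\le y)\big|\,dy
\end{equation}
for non-decreasing $h_1,h_2$ and a finite measure $\mu$. It follows from Fubini's theorem, because the two sublevel sets are nested.

Apply Theorem~\ref{th:core} to the family of Lemma~\ref{lem:cells} with $q=\kappa=1$, and call the resulting densities $\tilde\xi_1,\tilde\xi_2$. Let $p$ be the number of pieces, numbered $0,\dots,p-1$ from the left. Put $\xi_i=\tilde\xi_i^{1/p}$ and $\sigma'=\sigma/p$, so that $\xi_i^\sigma=\tilde\xi_i^{\sigma'}$.

A \emph{cell} is a maximal open interval $I=(x,x+\ell)$ on which both $\lfloor h/\sigma'\rfloor$ and the number of the piece are constant. Finitely many cells cover $[0,1]$ up to a finite set. Let $a_I$ be $\sigma'$ times the sum of these two integers. Let $\Gamma$ and $\lambda_z$ be given by Lemma~\ref{lem:cells} for $I$, and $u_1,u_2$ by Theorem~\ref{th:core} for $\Gamma$. If all $f_z$ vanish on $I$, take $u_i=\id$; such cells carry no mass. Define
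$$h_i(x+\ell t)=a_I+\sigma'\,u_i^{-1}\big(Q^{-1}(t)\big),\qquad0<t<1.$$
On $I$, the function $h_i$ increases strictly from $a_I$ to $a_I+\sigma'$. From one cell to the next, $a_I$ grows by at least $\sigma'$. So $h_i$ is strictly increasing, and $\|h_i-h\|\le p\sigma'=\sigma$.

For every $y\in\R$,
$$\mathbb P\big(X\in I,\ h_i(X)\le a_I+\sigma'y\mid Z=z\big)=\lambda_z\cdot\Gamma(u_i(y)).$$
Therefore, with $\epsilon_i\sim\xi_i^\sigma$,
$$\mathbb P\big(X\in I,\ h_i(X)+\epsilon_i\le a_I+\sigma'y\mid Z=z\big)=\lambda_z\cdot\big((\Gamma\circ u_i)*\tilde\xi_i\big)(y).$$
By \eqref{eq:equal} this does not depend on $i$. Summing over the cells shows that the two pairs are indistinguishable.

Finally, $\mathbb P(X\in I\mid Z=z)=\lambda_z\cdot\Gamma(1)\le C|\lambda_z|$. By \eqref{eq:layer} and \eqref{eq:sep},
$$\int_I|h_1-h_2|\,dF_z=\sigma'\int|\lambda_z\cdot(\Gamma\circ u_1-\Gamma\circ u_2)|\ge\frac{\gamma\sigma}{Cp}\,\mathbb P(X\in I\mid Z=z).$$
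Summing over the cells gives the claim with $c=\gamma/(Cp)$. \qed

\subsection{Proof of Theorem~\ref{th:minimax}}\label{pr:minimax}

\paragraph{Upper bound.}
Let $\bar G$ and $G_h$ be the distribution functions of $h(X)+\epsilon$ and $h(X)$ when $X\sim\bar F$. Both $h$ and $\hat h_{\rm QM}$ take values in $[-3,3]$. For $y$ in this interval, $\hat h_{\rm QM}(x)\le y$ if and only if $\hat F(x)\le\hat G(y)$. Since $\bar F$ is continuous, the $\bar F$-measure of the set of such $x$ is within $\|\hat F-\bar F\|$ of $\hat G(y)$. By \eqref{eq:layer},
$$\int|\hat h_{\rm QM}-h|\,d\bar F\le6\|\hat F-\bar F\|+6\|\hat G-\bar G\|+\int|\bar G-G_h|.$$
The last term is at most $\E|\epsilon|\le\sigma$. The other two have expectation at most $Cn^{-1/2}$, by the Dvoretzky--Kiefer--Wolfowitz inequality in each context.

\paragraph{Lower bound.}
Apply Theorem~\ref{th:main} to $h_0$. Since $\sigma\le\varrho$, both pairs belong to the class, and they give the same law to the data. The triangle inequality yields $\mathcal R_n(\sigma)\ge c\sigma/2$.

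For the second term take $\epsilon=0$, and let $g=\frac\varrho2\lfloor2h_0/\varrho\rfloor$. Choose a point $x$, interior to a piece, near which $g$ is constant and at which some $f_z$ is positive. For small $a>0$, consider the two links
$$g+\tfrac\varrho4\mathbf 1_{(x,1]}\qquad\text{and}\qquad g+\tfrac\varrho4\mathbf 1_{(x+an^{-1/2},1]}.$$
They belong to the class, and their distance in $L^1(\bar F)$ is at least $c'an^{-1/2}$.

If $f_z$ vanishes identically on the piece, both links give the same law to $Y$ in context $z$. Otherwise $f_z$ vanishes on no subinterval of the piece. The two laws of $Y$ are then discrete and differ in only two atoms. The masses of these atoms are bounded below, and they change by $O(an^{-1/2})$. So the Kullback--Leibler divergence between the two laws of all the data is at most $C'a^2$. For $a$ small, Pinsker's inequality bounds their total variation distance by $1/2$. Le Cam's two-point bound then gives $\mathcal R_n(\sigma)\ge c''n^{-1/2}$. Averaging the two lower bounds completes the proof. \qed

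\subsection{Proof of Theorem~\ref{th:gauss}}\label{pr:gauss}

Discard repeated densities. The remaining ones, say $f_1,\dots,f_K$, are linearly independent. Let $\mathbf F=(F_1,\dots,F_K)$, and let $\Gamma=\mathbf F\circ h_0^{-1}$ on $(0,1)$, extended by constants. If $y=h_0(x)$, then
$$\log\frac1{2\omega(y)}\le|x|\le\log\frac1{\omega(y)}.$$
For $j\ge1$ we have $|\Gamma^{(j)}(y)|\le C_j\omega(y)^{-j}e^{-cx^2}$, which tends to $0$ at both ends of $(0,1)$. So $\Gamma$ is $C^\infty$ on $\R$.

We check \eqref{eq:nondeg}. The Wronskian of the $f_z$ is $\prod_zf_z$ times a polynomial. This polynomial is not zero, because the $f_z$ are analytic and linearly independent. So the Wronskian has modulus at least $e^{-Cx^2}$ for large $|x|$. The Wronskian matrix has bounded entries, and therefore
$$\max_{1\le j\le m}|\lambda\cdot\mathbf F^{(j)}(x)|\ge|\lambda|e^{-C(1+x^2)}$$
for large $|x|$, with $m=K$. By analyticity and compactness, the same holds for all $x$ after increasing $m$ and $C$. Since $\mathbf F=\Gamma\circ h_0$ and $h_0$ has bounded derivatives, the left side is at most $C\max_{1\le j\le m}|\lambda\cdot\Gamma^{(j)}(y)|$. Hence $\{\Gamma\}$ is admissible.

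Take $u_i,\xi_i$ from Theorem~\ref{th:core} with a small enough tolerance, and put $h_i=u_i^{-1}\circ h_0$. These links are smooth, strictly increasing, and as close to $h_0$ in $C^q$ as we wish. The vector of distribution functions of $h_i(X)$ is $\Gamma\circ u_i$. So the pairs are indistinguishable by \eqref{eq:equal}, and $h_1\ne h_2$ by \eqref{eq:sep}. \qed

\subsection{Proof of Corollary~\ref{cor:auction}}\label{pr:auction}

The curve $\Gamma=(Q,Q^2,\dots,Q^K)$ is admissible, by the last paragraph of the proof of Lemma~\ref{lem:cells} with $\Theta(t)=(t,\dots,t^K)$. Apply Theorem~\ref{th:core} with $\kappa=1/2$, and put $G_i=Q\circ u_i$. These are distinct $C^\infty$ distribution functions with support $[0,1]$, and
$$G_1^a*\xi_1=G_2^a*\xi_2\qquad(1\le a\le K).$$
The distribution function of $U^{(i)}_{j:N}$ is a fixed polynomial in $G_i$, of degree $N$ and without constant term. This gives the first claim, with $V_i=1+\epsilon_i$ and $\epsilon_i\sim\xi_i$. For the second, take Laplace transforms at a positive argument, and divide the identity for $a$ by the identity for $b$. The transforms of the $\xi_i$ cancel. \qed

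\end{document}
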